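# Three Variables Suffice to Express Log-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill and Sabharwal (2023b) showed that every log-precision transformer classifier can be written as a sentence of first-order logic with majority quantifiers, FO(M). They conjectured that quantifier depth two is enough. We ask how much of FO(M) a transformer needs. We prove that **three variables** always suffice, whatever the transformer's depth, its width, or the constant in its $O(\log n)$ precision. The sentence reproduces the floating-point forward pass exactly, including every rounding. Three is optimal: we construct a transformer that no two-variable sentence expresses. The same transformer has no sentence of quantifier depth two, which refutes the conjecture.

## 1 Introduction

Translating a neural network into logic gives both a symbolic description of the network and a limit on what it can compute. The smaller the logic, the more the translation tells us. *How small a logic can express every transformer?*

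Chiang et al. (2023) translated fixed-precision transformers into a counting logic. Merrill and Sabharwal (2023b) treated $O(\log n)$ precision on inputs of length $n$, which permits uniform attention. Their target was FO(M), or equivalently log-time-uniform $\mathsf{TC}^0$. Chiang (2025) extended that bound to polynomial precision. For hard attention with polynomial padding, all of FO(M) is needed (Merrill and Sabharwal, 2025). For the original unpadded model, uniform $\mathsf{TC}^0$ has remained the upper bound (see Kolaitis and Sengupta, 2026).

However, these results put no absolute bound on the number of variables in the sentence. A variable holds $\log n$ bits. A hidden state has $c\log n$ bits for an arbitrarily large constant $c$, and attention already uses two variables to name a query and a key. We show that one more variable is enough.

**Theorem 1** (Informal version of Theorem 2 and Proposition 1). *Every log-precision transformer is equivalent to an FO(M) sentence with three variables. Some log-precision transformer is equivalent to no sentence with two variables, and to no sentence of quantifier depth two.*

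**Upper bound.** To our knowledge, this is the first bound that places all log-precision transformers at one level of the variable hierarchy of FO(M), and it identifies the least such level. Three-variable sentences can be evaluated in $\tilde O(n^3)$ time, whereas FO(M) defines $k$-clique for every $k$. The fragment is therefore proper under the Exponential Time Hypothesis (Impagliazzo et al., 2001). We do not prove properness unconditionally. Our theorems use no complexity assumption.

**Variables as memory.** The number of variables is closely tied to circuit size (Behle et al., 2007). With three variables, a quantified subformula stores one bit per pair of positions. A sentence can thus store only $O(1)$ bits per query–key pair, although one attention score has $\Theta(\log n)$ bits. Our sentence computes the exact output of attention without ever storing the attention matrix.

**Contributions.** We prove the following:

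1. A four-layer ReLU transformer lies outside both two-variable FO(M) and quantifier-depth-two FO(M) (Proposition 1).
2. Every log-precision transformer has a three-variable FO(M) sentence (Theorem 2).
3. Four variables suffice for a much wider class of similarity functions and position-wise components (Theorem 3).

## 2 Preliminaries: Transformers and FO(M)

Logarithms are base two, and $\mathsf{TC}^0$ means log-time-uniform $\mathsf{TC}^0$. Hidden constants may depend on the transformer.

### 2.1 Transformers

We use the model of Merrill and Sabharwal (2023b). The precision $p=O(\log n)$ is computable in time $O(\log n)$. The mantissa and exponent each take a fixed positive fraction of the $p$ bits. The floats are
$$\mathbb D_p=\{a2^e:\ a,e\in\mathbb Z,\ |a|<2^\mu,\ e_{\min}\le e\le e_{\max}\},$$
where $\mu=\Theta(p)$, and $-e_{\min}$ and $e_{\max}$ grow as $2^{\Theta(p)}$.

Let $\mathrm{tr}(y)$ be the float of largest magnitude between $0$ and $y$. Barring overflow, tr rounds toward zero to a multiple of the *spacing at $y$*, which is $\max(2^{e_{\min}},2^{\lfloor\log|y|\rfloor-\mu+1})$. Each operation returns the truncation of its exact result. This includes iterated addition, as in Merrill and Sabharwal (2023a). We take $p$-precision exponentials and norms in the same sense; Theorem 3 covers other implementations. Division by zero returns zero.

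A **log-precision transformer** has fixed weights, depth, head count $h$, and dimension $m$. Position $i$ starts with a token embedding plus a positional encoding computable from $i$ and $n$ in time $O(\log n)$. Each layer applies self-attention and a feedforward network, both with pre-norm and residual connections. The nonlinearity is computable in linear time. The output is the sign of an affine function of the last position's normalized state.

A head forms queries $\mathbf q_i$, keys $\mathbf k_j$, and values $\mathbf v_j$ as affine functions of the normalized states. With $\gamma=\mathrm{tr}\sqrt{m/h}$, it computes
$$S_{ij}=\sum_t \mathrm{tr}(q_{i,t}k_{j,t}),\qquad \xi_{ij}=\mathrm{tr}\big(\mathrm{tr}(S_{ij})/\gamma\big),\qquad s_{ij}=\mathrm{tr}(\exp\xi_{ij}),$$
$$Z_i=\mathrm{tr}\Big(\sum_j s_{ij}\Big),\qquad \mathbf o_i=\mathrm{tr}\Big(\sum_j\mathrm{tr}\big(\mathrm{tr}(s_{ij}/Z_i)\,\mathbf v_j\big)\Big).$$

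Layer norm centers a vector, divides by its norm, and applies a fixed gain and bias. For a float vector $\mathbf y$ we have $\mathrm{tr}\|\mathbf y\|\ge|y_t|$, so **queries and keys are bounded by a constant**.

Call a map on $O(\log n)$-bit strings **simple** if it is a composition of $\mathsf{TC}^0$ functions and linear-time computations, with $n$ available in binary. Integer and float arithmetic are in $\mathsf{TC}^0$ (Hesse et al., 2002; Chiang, 2025), so all position-wise components are simple.

The map $\xi\mapsto\mathrm{tr}(\exp\xi)$ on bounded floats is also in $\mathsf{TC}^0$. If $|\xi|<2^{-\mu-1}$, the sign of $\xi$ determines the result. Otherwise $\xi$ is a nonzero rational with $O(\mu)$ bits. Theorem 1 of Nesterenko and Waldschmidt (1996) then gives $|\exp\xi-y|\ge2^{-O(\mu^2)}$ for every $O(\mu)$-bit rational $y$, so $O(\mu^2)$ Taylor terms suffice.

### 2.2 First-Order Logic with Majority

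Variables range over input positions. The atoms are token predicates $\sigma(i)$, comparisons, and $\mathsf{bit}(i,j)$, which tests bit $j$ of $i$. Formulas use Boolean connectives, $\exists$, $\forall$, and $\mathsf M$. The formula $\mathsf Mi.\,\phi$ holds when at least $n/2$ positions satisfy $\phi$. This logic defines exactly $\mathsf{TC}^0$ (Barrington et al., 1990).

$\mathrm{FO}^k(\mathsf M)$ is the fragment with $k$ variable names, which may be requantified. For example,
$$\exists i.\big(\mathtt a(i)\wedge\exists j.(i<j\wedge\mathtt b(j)\wedge\exists i.(j<i\wedge\mathtt a(i)))\big)$$
has two variables and quantifier depth three.

Merrill and Sabharwal (2023b) also allow index terms such as $i+j$ as shorthand. Such terms hide variables, so we exclude them when counting variables. Our quantifier-depth lower bound allows them.

## 3 Two Variables Cannot Express Transformers

For $y^0,\dots,y^{k-1}\in\{0,1\}^B$, the *generalized inner product* $\mathrm{GIP}_k$ is the parity of the number of coordinates where all $k$ vectors are $1$. In a $k$-party protocol, player $\pi$ sees every vector except $y^\pi$. Babai et al. (1992) proved that a protocol of cost $c$ has correlation at most $2^{c-\Omega(B/4^k)}$ with $\mathrm{GIP}_k$ on uniform inputs.

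**Lemma 1** (Proof in Appendix A). *There are a four-layer ReLU log-precision transformer $\mathcal T_0$ over $\{0,1\}$ and a function $B=\Theta(\log^3 n)$ with the following property. Fix $k\geq 2$, and let $n$ be a large power of two. Form $x\in\{0,1\}^n$ from $y^0\cdots y^{k-1}$ by complementing each bit, repeating it $B$ times, and appending zeros. Then $\mathcal T_0(x)=\mathrm{GIP}_k(y^0,\dots,y^{k-1})$.*

**Proposition 1.** *$\mathcal T_0$ is not expressed by*

1. *any $\mathrm{FO}^2(\mathsf M)$ sentence;*
2. *any FO(M) sentence of quantifier depth two, even with index terms.*

*Proof.* (1) Take $k=2$. Alice holds the first $B^2$ positions and Bob holds the rest. Call the first $\log n+2$ positions *small*. They evaluate the subformulas with at most one free variable from the bottom up. Each player learns the truth values at their own positions, and both learn them at the small positions.

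Consider a quantifier on $j$ applied to $\beta(i,j)$, a Boolean combination of numerical atoms and subformulas already evaluated. For each small $i$, the players exchange their counts of witnesses. If neither $i$ nor $j$ is small and they have different owners, then $\mathsf{bit}(i,j)$ and $\mathsf{bit}(j,i)$ are false and the order is known. So for the other $i$, it suffices to exchange how many non-small positions have each combination of unary truth values. The total cost is $O(\log^2n)=o(B)$, a contradiction.

(2) We adapt the argument of Håstad and Goldmann (1991). Let $k\ge2$ exceed the number of token atoms in the sentence. Under each assignment, every quantifier-free subformula is then fully visible to some player. The sentence is a Boolean combination of $O(1)$ threshold tests on sums $\sum_i\beta(i)$, where $\beta$ has quantifier depth at most one. Each $\beta(i)$ has a protocol of cost $O(\log n)$, in which the players announce partial counts.

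For any fixed error, the sign function on $1\le|y|\le2n+1$ is approximated by a quotient of integer polynomials of degree $O(\log n)$ with coefficients $2^{O(\log^2n)}$ (Beigel et al., 1995). Substitute these quotients into the multilinear polynomial of the Boolean combination, and multiply by the squared denominators. The sentence becomes the sign of a nonvanishing integer polynomial in the values $\beta(i)$. It has degree $O(\log n)$ and total coefficient weight $2^{O(\log^2n)}$.

Some monomial therefore has correlation $2^{-O(\log^2n)}$ with $\mathrm{GIP}_k$. That monomial has a protocol of cost $O(\log^2n)$, a contradiction. ∎

## 4 Main Result: Expressing Log-Precision Transformers in $\mathrm{FO}^3(\mathsf M)$

**Theorem 2.** *For every log-precision transformer $\mathcal T$, there is an $\mathrm{FO}^3(\mathsf M)$ sentence that holds on exactly the strings $\mathcal T$ accepts.*

By Proposition 1, the number three cannot be lowered. The proof uses the structure of softmax attention and the boundedness of queries and keys. With one more variable, neither is needed.

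**Theorem 3.** *Replace the position-wise components and the similarity function $s$ by arbitrary simple maps, which may depend on the positions. The resulting classifier is expressible in $\mathrm{FO}^4(\mathsf M)$.*

This covers causal masking, unnormalized queries and keys, and approximate implementations of the exponential.

## 5 Preliminaries for Proving Theorem 2

From now on, **definable** means definable in $\mathrm{FO}^3(\mathsf M)$, possibly using the input string. We may assume $n$ is large, since any single string is definable. Using successor, we number positions and bits from zero.

Our basic rule is this: take a Boolean combination of definable relations on $(i,j)$, $(i,z)$, and $(j,z)$, and quantify $z$. The result is a definable relation on $(i,j)$. In particular, definable unary functions can be substituted into definable relations.

### 5.1 Counting and Tables

**Lemma 2.** *Let $P_1,\dots,P_K$ be Boolean combinations as above, each false unless $z<n/(4K)$. For fixed signs, the relation $\sum_t\pm\#\{z:P_t\}\ge0$ is definable.*

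*Proof.* We use a balancing argument (cf. Lange, 2004). Choose $2^a\in[2K,4K)$. Quotient and remainder by $2^a$ are definable from $\mathsf{bit}$ and successor. Give each $P_t$ its own residue modulo $2^a$: odd if its sign is positive, and even otherwise. Mark $z$ if it has the residue of some $P_t$ that holds at $\lfloor z/2^a\rfloor$.

The number of positions that are odd and marked, or even and unmarked, is $\lceil n/2\rceil$ plus the signed sum. Apply $\mathsf Mz$. ∎

Lemma 2 lets us add definable functions whose values are $O(\log n)$. So we can define widths such as $\lfloor\varepsilon\lfloor\log n\rfloor\rfloor$ for rational $\varepsilon$, and extract the corresponding bit fields of a position. One variable can therefore hold a tuple $\langle u_1,\dots,u_r\rangle$ whose total range is $o(n)$.

A **word** is a signed binary number with $O(\log n)$ bits before and after the point. A float is stored as two integer words. A **table** is a family of strings $T(i,z)$ of length at most $n^{\theta/2}$, where $i<n$, $z<n^{1-\theta}$, and $\theta>0$ is constant. It is definable if "bit $u$ of $T(i,z)$" is a definable relation on $i$ and $\langle z,u\rangle$. Omitting $z$ gives, for instance, a *definable word of $i$*.

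**Lemma 3.** *For each $\mathsf{TC}^0$ function $g$ and each $\theta>0$, there is $\delta>0$ such that applying $g$ entrywise preserves definability of tables with entries of length at most $n^\delta$. Applying a simple map entrywise also preserves definability.*

*Proof.* The output bits of $g$ are given by an FO(M) formula over one entry, say with $v$ variables. Store all $v$ variables in fields next to $z$. For small $\delta$ these tuples have range $o(n)$. Atoms are definable by substitution. A quantifier ranges over the tuples that agree with the current one outside one field, and Lemma 2 handles the majority case.

Now consider a Turing machine running for $c\log n$ steps. Advancing a configuration of padded length $\ell$ by $\lfloor\log\ell\rfloor$ steps is a fixed $\mathsf{TC}^0$ function, because log-time computation is first-order definable (Barrington et al., 1990). Take $\ell=\Theta(n^\delta)$ and apply this function $O(c/\delta)$ times. ∎

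**Lemma 4.** *Let $C(i,j)$ be a definable relation, and let $f(j,\alpha)$ be a definable table of words with $\alpha=O(n^{1/10})$. Then $\sum_jC(i,j)f(j,\alpha)$ is a definable table in $(i,\alpha)$.*

*Proof.* Absorb the sign and bit index of $f$ into $\alpha$. By Lemma 3, it suffices to treat $f\in\{0,1\}$ with $\alpha<n^{1/8}$. After splitting $j$ into residue classes and renumbering, we may assume $j<n/16$.

Write the count as $c_2B^2+c_1B+c_0$ in a power-of-two base $B=\Theta(n^{1/3})$. For each guess $\langle\alpha,u_2,u_1\rangle$, Lemma 2 compares the count with $u_2B^2+u_1B$. Guesses above $n/16$ are discarded. This defines $c_2$ and $c_1$ as tables in $(i,\alpha)$.

For each guess $\langle\alpha,u_2,u_0\rangle$, Lemma 2 now compares the count with
$$u_2B^2+u_0+\#\{\langle\alpha',v\rangle:\ \alpha'=\alpha,\ v<c_1(i,\alpha')B\}.$$
Equality at $u_2=c_2$ identifies $c_0$. All tuples have range $O(n^{1/8+2/3})=o(n)$. ∎

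### 5.2 Forms

We next represent a word for each *pair* of positions while storing only $O(1)$ bits per pair.

Fix a rational $0<\delta\le1/10$. Cut the positions into blocks of length $L=\Theta(n^\delta)$, a power of two, and let $b(j)$ be the block of $j$. A **hint** is a definable table $\kappa(i,b)$ of nonnegative integers below $\sqrt L$. At a pair $(i,j)$, we write $\kappa$ for $\kappa(i,b(j))$.

**Definition 1.** A **split of width $\varepsilon$** is a representation
$$F(i,j)=\sum_{t=1}^r C_t(i,j)\,f_t\big(j,\kappa,a_t(i)\big).$$
Here $r$ is constant, the $C_t$ are definable $0/1$ relations, and the $f_t$ are definable tables of words. The *digits* $a_t(i)$ are definable and have range $O(n^\varepsilon)$. A split is **plain** if it uses no hint and every $C_t$ is $1$.

$F$ is a **$\kappa$-form** if it has a split of every positive width. A **form** is a $\kappa$-form with no hint, in which case we take $\delta=1/10$.

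**Lemma 5.**

1. *(Sign tests.) If $F$ has a split of width at most $\delta/5$, then $F\ge0$ is definable.*
2. *Definable relations, definable words of $i$, and definable words of $(j,\kappa)$ are $\kappa$-forms. Sums, differences, and products of $\kappa$-forms are $\kappa$-forms.*
3. *If $F$ is a $\kappa$-form and $U$ is a positive definable word of $i$, then $\lfloor F/U\rfloor$ is a $\kappa$-form.*
4. *Suppose also that, on a definable set of pairs, $F/U$ does not overflow and has spacing $2^{g(j,\kappa)+O(1)}$, where $g$ is definable and $|g|=O(\log n)$. Then $\mathrm{tr}(F/U)$ is a $\kappa$-form on that set.*
5. *If $F$ has a hint-free split of width at most $1/10$, then $\sum_jF(i,j)$ is a definable word of $i$.*

*Proof.* (1) Scale the tables to integers. Write $f_t=\sum_{l<D}f_{t,l}B^l$, where $B=\Theta(n^{\delta/5})$ is a power of two, $|f_{t,l}|<B$, and $D$ is constant. Put
$$c_0=0,\qquad c_{l+1}=\Big\lfloor\Big(c_l+\sum_tC_tf_{t,l}\Big)\Big/B\Big\rfloor.$$
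Then $|c_l|\le r$, so constantly many relations encode each carry. Also $c_D=\lfloor F/B^D\rfloor$, so $F\ge0$ exactly when $c_D\ge0$.

The positive part of $C_tf_{t,l}$ is the number of tuples $z=\langle b,u,\alpha,v\rangle$ satisfying
$$C_t(i,j)\ \wedge\ \big[u=\kappa(i,b)\wedge\alpha=a_t(i)\big]\ \wedge\ \big[b=b(j)\wedge 0\le v<f_{t,l}(j,u,\alpha)\big].$$
The negative part is similar. The first bracket is a relation on $(i,z)$ and the second is a relation on $(j,z)$. The range of $z$ is $O(n^{1-\delta/2+2\delta/5})=o(n)$. Lemma 2 therefore determines each carry from the previous one.

(2) Cut a word of $i$ into $O(1/\varepsilon)$ digits. To multiply two splits, multiply term by term and pair their digits. This adds the widths. The other claims are immediate.

(3) We have $\lfloor F\rfloor=\sum_tC_t\lfloor f_t\rfloor+\lfloor\sum_tC_t(f_t-\lfloor f_t\rfloor)\rfloor$. The last term lies in $[0,r)$ and is found by sign tests. For general $U$, choose a word $V(i)$ with $|F|\,|V-1/U|\le1$. Correct $\lfloor FV\rfloor$ using sign tests on $F-U(\lfloor FV\rfloor+c)$ for constantly many $c$.

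(4) Sign tests find the sign of $F$ and choose among the constantly many possible spacings. Then apply (2) and (3).

(5) Apply Lemma 4 to each term and look up $\alpha=a_t(i)$. ∎

The proof of (2) also shows that a polynomial in words of $i$ and words of $j$ has plain splits of every width.

## 6 Proof of Theorem 2

We show that attention scores are forms, and then sum the weighted values exactly. One lemma handles each step.

**Lemma 6** (Proof in Appendix B). *Suppose $p\ge\eta\log n$ for a constant $\eta>0$, and the queries and keys of a head are definable. Then $s_{ij}$ is a form. For every $\varepsilon>0$, it is within $O(2^{-\mu})$ of a plain split of width $\varepsilon$.*

**Lemma 7** (Proof in Appendix C). *Let $e(j)$ be a definable integer word. Let $F(i,j)$ be a plain integer split of width $1/50$ plus a definable integer $c(i,j)=O(1)$. Then $\mathrm{tr}\big(\sum_jF(i,j)2^{e(j)}\big)$ is a definable float of $i$.*

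Lemma 7 does not follow from Lemma 5(5), because the exponents $e(j)$ can be polynomially large.

*Proof of Theorem 2.* We show by induction over sublayers that each hidden state is a definable function of its position. Lemma 3 handles the embeddings, all position-wise steps, and the classifier. It remains to handle one output coordinate of one head, with values $v_j$. We distinguish two cases by a definable condition on $n$.

*Low precision: $p<\eta\log n$.* A key–value pair takes at most $n^{2m\eta}$ possible values. For small $\eta$, Lemma 4 gives their histogram. The head output is a fixed $\mathsf{TC}^0$ function of the query and this histogram. Indeed, the histogram has length at least $2^p$, so all exact sums have length polynomial in it. Choose $\eta$ small enough for Lemma 3 to apply.

*High precision: $p\ge\eta\log n$.* By Lemma 6, $s_{ij}$ is a form. By Lemma 5(5), $Z_i$ is definable. Bounded logits give $s_{ij}=\Theta(1)$ and $Z_i=\Theta(n)$. Hence $\alpha_{ij}=\mathrm{tr}(s_{ij}/Z_i)=\Theta(1/n)$ is a form by Lemma 5(4).

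Ignore positions with $v_j=0$. For a large constant $c_0$, put
$$e(j)=\max\big(e_{\min},\ \lfloor\log|v_j|\rfloor-\lceil\log n\rceil-\mu-c_0\big),\qquad V_j=v_j2^{-e(j)}.$$
Then $V_j$ is an integer word of magnitude $O(n2^\mu)$. The spacing at $\alpha_{ij}v_j$ lies between $2^{e(j)}$ and $2^{e(j)+O(1)}$, and sign tests on $\alpha_{ij}V_j$ determine it. By Lemma 5(3),
$$F(i,j)=2^{-e(j)}\,\mathrm{tr}(\alpha_{ij}v_j)$$
is an integer form.

We also have $F=s_{ij}V_j/Z_i+O(1)$. Replace $s_{ij}$ by the plain split from Lemma 6, and replace $1/Z_i$ by a sufficiently accurate word. Since $V_j/Z_i=O(2^\mu)$, the error remains $O(1)$. Expand the product and round each table to an integer. This gives a plain integer split of width $1/50$ within $O(1)$ of $F$. Sign tests define the difference, and Lemma 7 gives the head output. ∎

*Proof of Theorem 3.* Hold the query position in a fourth variable. The proofs of Lemmas 2–5 and 7 remain valid when every relation may depend on this extra parameter. Each score, and later each weighted value, is then a simple function of definable words of $j$, so Lemma 3 defines it. Both sums in a head are instances of Lemma 7 in which $F$ is a mantissa depending only on $j$. Induct over sublayers as before. ∎

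## 7 Conclusion

Three is the least number of variables with which FO(M) expresses every log-precision transformer, and quantifier depth two is not enough. The upper bound rests on a structural fact: a rounded attention matrix is determined by small tables and constantly many bits per entry.

Our bounds concern fixed weights and $O(\log n)$ precision. We do not extend them to growing width or polynomial precision. We also do not claim that every three-variable sentence is computed by a transformer, so an exact logical characterization of this model remains open.

## A A Transformer for Generalized Inner Product

*Proof of Lemma 1.* Let $c\ge3$ be a large absolute constant. Take a power of two $t=\Theta((\log n)^{1/c})$, and put $r=3c$, $B=t^r$, and $\zeta=2^{-t^2}=n^{-o(1)}$. Parse each zero-based position as $\langle\pi,g,u\rangle$, with $g,u\in\{0,\dots,t-1\}^r$. Its token is $1-y^\pi_g$ if $\pi<k$, and $0$ otherwise. Let $N_g=\#\{\pi<k:y^\pi_g=0\}$. We must compute the parity of $G=\#\{g:N_g=0\}$.

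**Interpolation weights.** For $a<t$, let $\sum_{u<t}w_{a,u}X^u$ be the polynomial that equals $1$ at $\exp(a/t^2)$ and $0$ at the other points $\exp(a'/t^2)$ with $a'<t$. Lagrange's formula gives $|w_{a,u}|\le2^{O(t\log t)}$. Setting $w(g,u)=\prod_lw_{g_l,u_l}$, we get
$$\sum_u w(g,u)\exp(g'\cdot u/t^2)=[g=g'].\tag{1}$$

**Layer norm.** Store every coordinate together with its negative, so that the mean is zero. The *large* coordinates are $1$, the token as $\pm1$, $g/t$, $u/t$, and one balancing coordinate. The balancing coordinate makes their total norm $R(1+O(\zeta))$, for a fixed power of two $R$. All other coordinates will have magnitude at most $\zeta2^{O(t\log t)}$. Layer norm with gain $R$ therefore multiplies the state by $1+O(\zeta)$.

We use one head, pad the dimension to a power of four, and absorb $\gamma$ into the query weights. The feedforward networks have no biases, so they commute with positive scaling.

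The positional encoding includes $\zeta w(g,u)$ to accuracy $\zeta^2$. This number and the balancing coordinate take time $t^{O(1)}$ to compute, with an exponent independent of $r$. For large $c$, that is $O(\log n)$. The other positional quantities below need only shifts and bit tests.

**The four layers.** We first work in exact arithmetic. For $\tau\ge0$, put
$$\mathrm{hat}(y;\tau)=\mathrm{ReLU}(y+\tau)-2\,\mathrm{ReLU}(y)+\mathrm{ReLU}(y-\tau)=\max(0,\tau-|y|).$$

1. The feedforward network multiplies $y=\zeta w(g,u)$ by the token $x$, using $xy=\mathrm{ReLU}(y+x-1)-\mathrm{ReLU}(-y+x-1)$.

2. Attend with query $g/t$, key $u/t$, and this product as value. At most $kB^2$ values are nonzero. By (1), the output is $o=(\zeta/Z)(N_g+O(\sqrt\zeta))$, where $n\le Z\le Cn$ for a fixed power of two $C$. Put $\tau=\zeta/(2Cn)$. Let $\tau_i=\tau$ if $\pi=0$ and $u=0$, and let $\tau_i=0$ otherwise. Write $\mathrm{hat}(o;\tau_i)$. This equals $\tau([N_g=0]+O(\sqrt\zeta))$ at one position for each $g$, and zero elsewhere.

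3. Uniform attention gives $o'=(\tau/n)(G+o(1))$. Let $\tau_i'=\tau/n$ for odd $i$, and $\tau_i'=0$ for even $i$. Write $\mathrm{hat}(o'-i\tau/n;\tau'_i)$.

4. Uniform attention gives $(\tau/n^2)((G\bmod2)+o(1))$. The classifier compares this with the positional coordinate $\tau/(2n^2)$.

The margin is at least $n^{-4}$ for large $n$. States and logits are bounded, and norms are bounded away from zero. So near this computation, each sublayer is $O(1)$-Lipschitz in the maximum norm, and truncation adds error $O(2^{-\mu})$. Taking $\mu\ge5\log n$ preserves the output. ∎

## B Attention Scores Are Forms

There are two obstacles. Truncating a logit requires its magnitude, which has too many possible values to store for each pair. Truncating its exponential may require more accuracy than a word provides. We treat these in turn.

### B.1 Magnitudes of Dot Products

The next proof uses geometric random sampling (Clarkson, 1987), derandomized by limited independence (cf. Goodrich, 1993).

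**Lemma 8.** *Let $\tilde{\mathbf q}_i,\tilde{\mathbf k}_j$ be definable vectors of $m$ integer words. For some $\delta>0$, there are a hint $\kappa_0<L^{1/4}$, a definable set of "safe" pairs, and a definable table $g$ such that:*

1. *On safe pairs, $1+|\tilde{\mathbf q}_i\cdot\tilde{\mathbf k}_j|=\Theta(2^{g(j,\kappa_0)})$.*
2. *On unsafe pairs, every simple predicate of definable words of $i$ and definable words of $j$ is definable.*

*Proof.* Fix a cube of side $2^{O(\log n)}$ containing all queries. The dot products of its points with keys are covered by $O(\log n)$ *ranges*: $[-1,1]$ and $\pm[2^t,2^{t+1}]$ for $t\ge0$. Call a key *safe* for an $(m+1)$-tuple of points if its dot products with all of them lie in one range. Its dot product with any point of their convex hull then lies in that range too.

**Cells.** Consider one block, padded with zero keys to a prime length $P\in[L,2L]$. Put $D=m(m+1)$ and $\rho=\lfloor L^{1/(20D)}\rfloor$. Take a sample of $\rho^2$ keys. A *vertex* is a point of the cube determined by $m$ independent hyperplanes, chosen among the cube's facets and the hyperplanes $\mathbf y\cdot\tilde{\mathbf k}=\pm2^t$ for sampled keys. A *cell* is an $(m+1)$-tuple of vertices for which every sampled key is safe.

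There are $O(\rho^2\log n)^D<L^{1/4}$ descriptions of such tuples. The convex hulls of the cells cover the cube. To see this, take a point and constrain each sampled dot product to a range containing its value at that point. These constraints cut out a polytope in the cube, and Carathéodory's theorem applies.

We claim that some sample leaves at most $P/\rho$ unsafe keys for every cell. Choose the sample indices as the values of a random polynomial of degree below $7D$ over $\mathbb F_P$. Fix a description, and condition on the at most $D$ samples it mentions. The other samples remain uniform and $6D$-wise independent.

Suppose more than $P/\rho$ keys are unsafe for this tuple. The number $X$ of unsafe keys among the other samples then has mean $\nu\ge\rho/2$. Its $6D$-th central moment is $O(\nu^{3D})$, so $\Pr[X=0]=O(\rho^{-3D})$. A union bound over the descriptions proves the claim.

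**Hashing.** Put $M=\lceil L/\sqrt\rho\rceil$. A random map $j\mapsto((aj+a')\bmod P)\bmod M$ with $a\ne0$ makes two given indices collide with probability at most $1/M$ (Carter and Wegman, 1979). For a given cell, it therefore separates a given unsafe key from all other unsafe keys, except with probability $O(\rho^{-1/2})$.

Among $100D$ independent maps, all fail with probability $O(L^{-5/2})$. There are $O(L^{5/4})$ cell–key pairs. So some choice of $100D$ maps isolates every unsafe key of every cell at least once.

**Definability.** We find the first good polynomial and the first good tuple of maps by exhaustive search. There are $L^{O(1)}$ candidates, with an exponent depending only on $m$. Each is tested by counting and fixed-dimensional linear algebra. The search is thus one fixed $\mathsf{TC}^0$ function of the block and the cube. For small $\delta$, Lemma 3 carries it out for all blocks.

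Let $\kappa_0(i,b)$ be the first cell of block $b$ whose hull contains $\tilde{\mathbf q}_i$. There are $O(nL^{-3/4})$ block–cell pairs, so Lemma 3 defines this hint. Call $(i,j)$ safe if key $j$ is safe for that cell, and let $g$ record the exponent of its range. This proves (1).

For (2), fix one of the hash maps. Build a table indexed by $i$ and $\langle b,u\rangle$, with $u<M$. If exactly one key $j$ of block $b$ is unsafe for $\kappa_0(i,b)$ and hashes to $u$, the entry holds the words of $j$. Otherwise it is blank.

The entry is a precomputed function of $\langle b,\text{cell},u\rangle$. So its bits are defined by quantifying over $z=\langle b,\text{cell}\rangle$ and testing $\text{cell}=\kappa_0(i,b)$. The second index has range $O(n/\sqrt\rho)=n^{1-\Omega(1)}$, so Lemma 3 evaluates the predicate on every entry. An unsafe pair $(i,j)$ reads its answer from the slot of $j$, under any map for which that slot is not blank. ∎

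### B.2 Few Exponentials Are Hard to Round

We use the determinant method of Bombieri and Pila (1989). Brisebarre and Hanrot study the connection between such point counting and correct rounding.

**Lemma 9.** *Fix $A,\beta>0$. There are constants $K,C$ such that the following holds for large $w$. Every interval in $[-A,A]$ of length at most $2^{-\beta w}$ contains fewer than $K$ points $\xi\in2^{-w}\mathbb Z$ for which $\exp\xi$ is within $2^{1-Cw}$ of $2^{-w}\mathbb Z$.*

*Proof.* Choose $D$ with $\beta(D^2-1)>4D$, and put $K=D^2$ and $C=K^2$. Suppose $\xi_1,\dots,\xi_K$ are distinct such points, with $y_l\in2^{-w}\mathbb Z$ close to $\exp\xi_l$. With columns indexed by $0\le a,b<D$, set
$$\Delta=\det(\xi_l^a\,y_l^b),\qquad \Delta'=\det(\xi_l^a\exp(b\xi_l)).$$

The functions $X^a\exp(bX)$ are a basis of solutions of a linear differential equation with constant coefficients. Their Wronskian therefore never vanishes. By divided differences, $\Delta'$ is the Vandermonde determinant of the $\xi_l$ times a second factor. As the interval shrinks, that factor tends uniformly to a nonzero constant multiple of the Wronskian. Hence
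$$\Omega\big(2^{-wK(K-1)/2}\big)\le|\Delta'|\le O\big(2^{-\beta wK(K-1)/2}\big).$$

Since $|\Delta-\Delta'|=O(2^{-Cw})$, we get $0<|\Delta|\le2|\Delta'|<2^{-2DKw}$. But $\Delta$ is an integer multiple of $2^{-2DKw}$, a contradiction. ∎

### B.3 Proof of Lemma 6

Here $\mu=\Theta(\log n)$, and exponents extend to $\pm n^{\Omega(1)}$. Put $w=3\mu$. We drop the subscripts on $S$, $\xi$, and $s$.

**Step 1: the sum $S$.** Suppose $E=e(i)+e'(j)$ for definable integer words $e,e'$. On the pairs with $|E|\le W=O(\log n)$, the value $E$ is determined by $j$ and the digit $e(i)\bmod(2W+1)$. So $2^E$ is a form on those pairs.

Write nonzero coordinates as $q_{i,t}=\hat q\,2^{e_t(i)}$ and $k_{j,t}=\hat k\,2^{e'_t(j)}$, with $|\hat q|,|\hat k|\in[1,2)$. Put $E_t=e_t(i)+e'_t(j)$. Then $\mathrm{tr}(q_{i,t}k_{j,t})=P_t2^{E_t}$, where $P_t$ is $\hat q\hat k$ truncated to a multiple of
$$\max\big(2^{1-\mu+[|\hat q\hat k|\ge2]},\ 2^{e_{\min}-E_t}\big).$$
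If $e_{\min}-E_t\ge2$, then $P_t=0$. Otherwise the observation above and Lemma 5 show that $P_t$ is a form.

We can now define the sign of $S-G2^E$ for any form $G$ and any $E\in\{0,e_{\min}\}$. Choose $W=\Theta(\log n)$ so that $G$ and all $P_t$ are multiples of $2^{-W}$ of magnitude below $2^W$. Sort the constantly many exponents by sign tests, and break them into clusters at gaps exceeding $3W$ (cf. Chiang, 2025). Each cluster's sum, divided by its top power of two, is a form. The highest nonzero cluster outweighs all lower ones, so it gives the sign.

Dropping the terms with $E_t<-w$ leaves a form within $O(2^{-w})$ of $S$. Take its floor on the grid $2^{-w}\mathbb Z$, and correct it with constantly many of the comparisons just described. This shows that $S'$, the truncation of $S$ toward zero on this grid, is a form.

Call a pair *tiny* if $|S|<2^{-\mu-1}$. On a tiny pair, $s=1-2^{-\mu}$ if $\xi<0$, and $s=1$ otherwise. Also, $\xi<0$ exactly when $S\le-\lceil\gamma\rceil2^{e_{\min}}$. So $s$ is a form on the tiny pairs.

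**Step 2: the logit.** Apply Lemma 8 to $\tilde{\mathbf q}=\lfloor2^\mu\mathbf q\rfloor$ and $\tilde{\mathbf k}=\lfloor2^\mu\mathbf k\rfloor$. This fixes $\delta$. Boundedness gives $S=2^{-2\mu}\tilde{\mathbf q}\cdot\tilde{\mathbf k}+O(2^{-\mu})$. So on non-tiny pairs,
$$|S|=\Theta\big(\max(2^{-\mu},\,2^{-2\mu}|\tilde{\mathbf q}\cdot\tilde{\mathbf k}|)\big).$$
On these pairs we also have $\mathrm{tr}(S)=\mathrm{tr}(S')$ and $\xi\in2^{-w}\mathbb Z$. Two applications of Lemma 5(4) show that $\xi$ is a $\kappa_0$-form on the safe, non-tiny pairs.

**Step 3: approximating the exponential.** Fix a rational $0<\varepsilon\le\delta/10$, small enough that $\lambda=\lfloor\varepsilon\lfloor\log n\rfloor/m\rfloor\le\mu$. Let $\mathbf q',\mathbf k'$ be $\mathbf q/\gamma$ and $\mathbf k$ rounded to $w$ fractional bits. Let $\mathbf q^\circ,\mathbf k^\circ$ be their roundings to $\lambda$ fractional bits. Each coarse vector takes $O(n^\varepsilon)$ values, so $\kappa=\langle\kappa_0,\mathbf q^\circ\rangle$ is a hint.

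Put $\xi^\circ=\mathbf q^\circ\cdot\mathbf k'$, and consider
$$\Phi(X)=\sum_{l<D}c_l\,(X-\xi^\circ)^l,$$
where $c_l$ is a word approximating $\exp(\xi^\circ)/l!$. The numbers $c_l$ and $\xi^\circ$ are simple functions of $\mathbf k_j$ and $\mathbf q^\circ$. When $|X-\xi^\circ|=O(2^{-\lambda})$, a constant degree $D$ gives $|\Phi(X)-\exp X|\le n^{-c}$, for any prescribed constant $c$. We use this twice.

First, $\Phi(\mathbf q'\cdot\mathbf k')$ has a plain split of width $2\varepsilon$, obtained by including $\mathbf q^\circ$ in each digit. It is within $O(2^{-\mu})$ of $s$ on *all* pairs. This proves the lemma's second claim.

Second, on the safe, non-tiny pairs, $\Phi(\xi)$ is a $\kappa$-form. We use it to round exactly.

**Step 4: exact rounding on safe pairs.** Call $\langle\mathbf q^\circ,\mathbf k^\circ\rangle$ the *type* of a pair. The logits of one type lie in an interval of length $O(2^{-\lambda})\le2^{-\beta w}$, for a constant $\beta>0$. Take $K,C$ from Lemma 9, and make $\Phi(\xi)$ accurate to $2^{-Cw}$.

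If $\Phi(\xi)$ is farther than $2^{-Cw}$ from $2^{-w}\mathbb Z$, then $s=\mathrm{tr}(\Phi(\xi))$. This is a $\kappa$-form by Lemma 5(4). Call the other safe, non-tiny pairs *unresolved*. They form a definable set. By Lemma 9, the unresolved pairs of one type have fewer than $K$ distinct logits.

For each type, select the least $i$ in an unresolved pair of that type, and then the least matching $j$. Both are definable functions of the type. By Lemma 3, the selected pair's logit and score are definable words of the type, and hence of $(j,\kappa)$. Sign tests identify all unresolved pairs of that type with the same logit, and we assign them that score. After $K$ rounds, no pair is unresolved. Thus $s$ is a $\kappa$-form on all safe pairs.

**Step 5: removing the hint.** Since $s=\Theta(1)$, every score is a multiple of $u=2^{-\mu-c}$ for a constant $c$. Round each table of the plain split from Step 3 to a multiple of $u$, and call the resulting sum $A(i,j)$. Then
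$$s=A(i,j)+u\,c'(i,j)$$
for a bounded integer $c'(i,j)$.

On safe pairs, sign tests define $c'$. On unsafe pairs, Lemma 8(2) defines it, because $s$ and $A$ are simple functions of $\mathbf q_i$ and $\mathbf k_j$. So $s$ has a hint-free split of width $2\varepsilon$. Since $\varepsilon$ can be arbitrarily small, $s$ is a form. ∎

## C Exact Floating-Point Summation

We prove Lemma 7 by writing each row's sum with $O(n)$ signed digits. As in Avizienis (1961), carries then travel only one place.

We will need to form lists. Suppose each position holds a definable list of polylogarithmically many tuples of words, with at most $n$ items in total. Then item $z$ of the concatenated list is definable from $z$: Lemma 4 gives the prefix sums of the lengths, and word comparisons locate the item. For $O(n)$ items we use constantly many lists. Word comparisons also remove duplicates and find an item's neighbors in sorted order.

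### C.1 Reducing the Correction to Bounded Digits

Write $c(i,j)$ as a signed sum of constantly many definable relations $C(i,j)$. Arrange that each is supported on one residue class $J$ of positions $j$, modulo a large constant power of two. Fix one such $C$, and renumber $J$ as an initial segment. For each integer $e$, put
$$N_e=\#\{j\in J:e(j)=e\},\qquad n_e(i)=\#\{j\in J:e(j)=e,\ C(i,j)\},$$
$$D_e=\max\big(\{0\}\cup\{l\ge1:2N_{e-l}\ge2^{l/2}\}\big).$$
A class of size $N$ contributes $O(\log^3(2N))=O(N)$ to $\sum_eD_e^2$. So this sum is $O(|J|)$, with an absolute constant.

Define the exact and approximate carries
$$R_e=\sum_{l\ge1}\frac{n_{e-l}}{2^l},\qquad K_e=\Big\lfloor\frac1{D_e}\sum_{l=1}^{D_e}\Big\lfloor\frac{D_e\,n_{e-l}}{2^l}\Big\rfloor\Big\rfloor,$$
with $K_e=0$ if $D_e=0$. The omitted terms total at most $\frac12\sum_{l\ge1}2^{-l/2}<2$. The inner floors together lose less than $1$, and so does the outer floor. Thus $0\le R_e-K_e<4$.

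Put $y_e=n_e+K_e-2K_{e+1}$. Since $n_e+R_e=2R_{e+1}$, we get
$$-4<y_e<8,\qquad \sum_ey_e2^e=\sum_jC(i,j)2^{e(j)}.$$
Call $e$ *active* if $D_e+D_{e+1}\ge1$. There are $O(n)$ active exponents, they do not depend on $i$, and $y_e=0$ at all other exponents.

To define $y_e(i)$, it suffices to define $n_e$, $K_e$, and $K_{e+1}$ modulo $16$.

Lemma 2 defines the relation on $(i,j)$ saying that $n_{e(j)}(i)$ equals the rank of $j$ in its exponent class. Ranks start at one, and $n_e(i)=0$ when no such $j$ exists. The rank is a definable word of $j$. By quantifying over $j$, we can therefore evaluate any simple predicate of $n_e(i)$ and parameters of polylogarithmic range. Here $e$ and the parameters may be read from a list item.

List the exponents with $D_e\ge1$ by generating $e'+l$ for each occupied exponent $e'$ and each $1\le l\le2\log(2N_{e'})$. Among duplicates, keep the largest $l$, which is $D_e$. Then list all triples $(e,l,u)$ with $1\le l\le D_e$ and $0\le u<16D_e$. There are fewer than $n/8$ triples if the modulus defining $J$ is large enough.

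For row $i$, mark a triple if
$$u<\big(\lfloor D_e\,n_{e-l}(i)/2^l\rfloor\bmod16D_e\big).$$
Marking is definable by the preceding remarks. The number $M_e(i)$ of marked triples for $e$ is found by the same comparison with ranks. Finally, $K_e\equiv\lfloor M_e/D_e\rfloor\pmod{16}$.

### C.2 Adding and Truncating

Let the plain part of $F$ be $\sum_{t\le r}f_t(j,a_t(i))$. Let $b$ be a large constant. Choose a multiple $W=O(\log n)$ of $b$ with
$$W\ge\mu+2,\qquad W\ge2\log(2n),\qquad 2^W>n\max|f_t|.$$
*Window* $g$ is the exponent interval $[gW,(g+1)W)$. Lemma 4 defines, at each position whose exponent lies in window $g$, the table
$$\varphi_t(g,\alpha)=\sum_{j:\ e(j)\text{ in window }g}f_t(j,\alpha)\,2^{e(j)-gW},\qquad|\varphi_t|<2^{2W}.$$

**Segments.** Cut the exponent line at every multiple of $W$. Also cut it at $b\lfloor e/b\rfloor$ for every exponent $e$ that is active for one of the relations $C$. A resulting segment $\sigma$ has a start $e_\sigma$ and a length $\ell_\sigma\in[b,W]$. List the segments in windows $g$, $g+1$, and $g+2$, for each occupied window $g$. There are $O(n)$ of them.

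Distribute the binary digits of each $\varphi_t(g,a_t(i))2^{gW}$, with its sign, among the segments. Assign each term $\pm y_e2^e$ to the segment containing $e$. The required sum becomes
$$\Sigma_i=\sum_\sigma X(i,\sigma)2^{e_\sigma},\qquad|X(i,\sigma)|\le K2^{\ell_\sigma},$$
for an integer constant $K$ independent of $b$. Active exponents occupy only the first $b$ places of a segment. So $X$ has a hint-free split of width $1/50$ in $i$ and the list index of $\sigma$.

**One round of carries.** Let $\chi(i,\sigma)$ be an integer nearest to $X/2^{\ell_\sigma}$. It has magnitude at most $K$, so sign tests define it. Writing $\sigma^-$ for the preceding segment, put
$$Y(i,\sigma)=X(i,\sigma)-2^{\ell_\sigma}\chi(i,\sigma)+\chi(i,\sigma^-).$$
These digits represent the same sum. They vanish outside the listed segments, because $X$ vanishes outside the occupied windows and their successors. For large $b$,
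$$|Y(i,\sigma)|\le2^{\ell_\sigma-1}+K\le\tfrac34(2^{\ell_\sigma}-1).$$
By telescoping, the digits below any cut $u$ contribute at most $\frac342^u$ in magnitude. Their contribution also has the sign of their highest nonzero digit.

**Truncation.** If all digits vanish, then $\Sigma_i=0$. Otherwise let $e^*(i)$ be the start of the highest nonzero digit. This word is definable, and $|\Sigma_i|\ge2^{e^*-2}$. Put $u=W(\lfloor e^*/W\rfloor-1)$, and write
$$\Sigma_i=2^u(H+R),\qquad H=\sum_{u\le e_\sigma\le e^*}Y(i,\sigma)2^{e_\sigma-u},\qquad|R|\le\tfrac34.$$

Only two windows contribute to $H$. In them, $2^{e_\sigma-u}$ equals $2^{e_\sigma\bmod W}$ times either $1$ or $2^W$. So Lemma 5(5) defines the integer $H$. The sign of $R$ is that of the highest nonzero digit below $u$, and is also definable.

Since $W\ge\mu+2$, the number $2^{e^*-2}$ and every float of at least that magnitude are multiples of $2^u$. Therefore
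$$\mathrm{tr}(\Sigma_i)=\mathrm{tr}\big(2^u(H+\tfrac12\operatorname{sgn}R)\big).$$
The right side is a simple function of definable words of $i$. This proves Lemma 7. ∎
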